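# pivotLCB: Parameter-Free Heavy-Tailed MABs Need $(\log\log T)^2$ Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In Heavy-Tailed Multi-Armed Bandits (HTMAB), the losses have $\alpha$-th moment at most $\sigma^\alpha$. If the best arm is truncated non-negative, not knowing $(\sigma,\alpha)$ costs only logarithmic factors in minimax regret. We determine what it costs in *batches*, the number of times the player looks at the data.

With $\sigma$ known, $L\approx\log\log T/\log\frac{\alpha}{\alpha-1}$ batches give near-minimax regret in stochastic environments. With $\sigma$ unknown and at most polylogarithmically many arms, we prove that $(\frac12+o(1))L^2$ batches are necessary and sufficient on a static grid, already for two arms. On an adaptive grid with $K$ arms the answer is $(1+o(1))\sum_{j=0}^{K-1}(L-j)_+$, which grows with $K$ until it reaches $L^2/2$. A Best-of-Both-Worlds guarantee is far more expensive: it takes $\widetilde\Theta(T^{1-1/\alpha})$ batches even on a fixed stochastic environment.

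## 1 Introduction

Bubeck et al. (2013) showed that the minimax regret of HTMABs with $K$ arms and horizon $T$ is of order $\sigma K^{1-1/\alpha}T^{1/\alpha}$, up to logarithmic factors. Their algorithms take $(\sigma,\alpha)$ as input. Later work removed this input when the best arm is *truncated non-negative*, which includes every problem with non-negative losses. The `uniINF` algorithm of Chen et al. (2025) is parameter-free and also has the Best-of-Both-Worlds (BoBW) property: near-minimax regret against an adversary and logarithmic regret in stochastic environments.

`uniINF` finds the unknown scale gradually. It inspects every loss and raises its learning-rate parameter by a small factor whenever a loss is too large. This is unavailable when outcomes arrive in a few waves, as in a staged trial or a parallel computation. For known parameters that restriction is mild, since $O(\log\log T)$ batches suffice (Guo et al., 2025). We therefore ask:

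> ***How often must a parameter-free player look at the data?***

The difficulty is that truncated non-negativity gives lower confidence bounds but no upper ones. An arm that looks good may hide a rare, huge loss. Standard batched algorithms eliminate arms, whereas here an arm left behind may have to be brought back.

**Our contribution.** Let

$$\theta=1-\frac1\alpha,\qquad L_T=\left\lceil\frac{\log\log T}{\log(1/\theta)}\right\rceil,\qquad \Phi_K(L)=\sum_{j=0}^{K-1}(L-j)_+ .$$

- We give an algorithm, `pivotLCB`, with near-minimax stochastic regret and at most $\Phi_K(L_T)+1$ batches. It never estimates $\sigma$ and never eliminates an arm.
- We prove a lower bound with the same leading constant for all randomized algorithms. It holds even if $\alpha$ is known, all losses are non-negative, and $\sigma$ is known up to a factor $T^{0.01}$. We also find the leading constant for static grids.
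- We show that parameter-free BoBW algorithms need $\widetilde\Omega(T^\theta)$ batches. A variant of `uniINF`, called `lazyINF`, matches this and keeps both regret guarantees.

**Table 1: Batches for near-minimax regret.** The BoBW rows count expected batches on a fixed stochastic environment.

| Algorithm | $\sigma$-free? | Env. | Grid | Batches |
|---|---|---|---|---|
| Guo et al. (2025) | no | Stoc. | static | $L_T$ |
| `pivotLCB` | yes | Stoc. | adaptive | $(1+o(1))\Phi_K(L_T)$, optimal |
| `pivotLCB` | yes | Stoc. | static | $(\frac12+o(1))L_T^2$, optimal |
| `uniINF` (Chen et al., 2025) | yes | BoBW | static | $T$ |
| `lazyINF` | yes | BoBW | adaptive | $\widetilde O(T^\theta)$, optimal up to logarithms |

## 2 Related Work

**Parameter-Free HTMABs.** Huang et al. (2022) introduced truncated non-negativity. Genalti et al. (2024) showed that it does not lower the minimax rate, and that some assumption is needed for free adaptation. They also built a data-driven one-sided confidence bound, which plays the same role as our Lemma 4. Genalti and Metelli (2026) treat the assumption-free case, and Do and Nguyen (2026) characterize tail conditions that permit adaptation. These works are set in the fully sequential model.

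**Batched Bandits.** The $\log\log T$ rate, and the sample sizes that we use, go back to Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). The closest work is Guo et al. (2025), who treat heavy tails with known parameters. Jiang and Ma (2025) study an unknown margin parameter in batched contextual bandits. There, adaptation is costly with a fixed number of batches, but $O(\log\log T)$ batches remove the cost. In our problem they do not.

**Best-of-Both-Worlds Algorithms.** BoBW guarantees originate with Bubeck and Slivkins (2012). Rouyer et al. (2021) and Amir et al. (2022) study them with switching costs and bounded losses. From Chen et al. (2025), `lazyINF` takes the log-barrier with loss skipping, the balanced learning rate, and the analysis that splits at a threshold on that rate. The self-bounding step follows Wei and Luo (2018) and Zimmert and Seldin (2021).

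## 3 Preliminaries: Batched Heavy-Tailed Multi-Armed Bandits

**Notations.** We write $\|X\|_\alpha=(\mathbb E|X|^\alpha)^{1/\alpha}$, and $|\cdot|_2$ for the Euclidean norm. Constants in $O(\cdot)$ may depend on $\alpha$, and a tilde also hides logarithmic factors.

There are $K\ge2$ arms and a known horizon $T\ge\max\{K,3\}$. The losses $\ell_{t,i}$ are independent, with laws fixed in advance and means $\mu_{t,i}$. The player pulls $i_t$ in round $t$, and its regret is

$$\mathcal R_T=\max_i\ \mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}).$$

**Assumption 1** (Huang et al., 2022)**.** Some maximizing arm $i^*$ is truncated non-negative: $\mathbb E[\ell_{t,i^*}\mathbf 1\{|\ell_{t,i^*}|>M\}]\ge0$ for all $t$ and all $M\ge0$.

Let $\mathcal A(\alpha,\sigma)$ be the set of environments that satisfy Assumption 1 and have $\|\ell_{t,i}\|_\alpha\le\sigma$ for all $t,i$. Let $\mathcal S(\alpha,\sigma)$ be its *stochastic* members, whose laws do not depend on $t$. For these we write $\mu^*=\mu_{i^*}$, $\Delta_i=\mu_i-\mu^*\le2\sigma$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

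In each *batch*, the player announces a non-empty list of pulls, based on earlier batches and a private random seed. It then sees the losses of those pulls. Let $B$ be the number of batches used to fill the $T$ rounds. The grid is *static* if the batch lengths are deterministic, and *adaptive* in general.

An algorithm is *near-minimax* if, for some constant $c$ and all large $T$, it has $\mathcal R_T\le\sigma K^\theta T^{1/\alpha}(\log T)^c$ on $\mathcal S(\alpha,\sigma)$ for every $\sigma\in[1,T]$.

## 4 The Batched HTMAB Algorithms `pivotLCB` and `lazyINF`

Both algorithms take a design exponent $\bar\alpha\in(1,2]$ and work for all $\alpha\le\bar\alpha$. Put $\bar\theta=1-1/\bar\alpha$. The default $\bar\alpha=2$ is fully parameter-free, and Table 1 uses $\bar\alpha=\alpha$.

### 4.1 Scale-Free One-Sided Index

Take $16rm$ samples of an arm, with $r$ odd. Split them into $r$ groups, each consisting of blocks $X^{(0)},\dots,X^{(15)}\in\mathbb R^m$. For each group compute

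$$Z=\frac1m\Big(\sum_{s=1}^mX^{(0)}_s-7\max_{1\le j\le15}|X^{(j)}|_2\Big).\tag{1}$$

The *index* is the median of these $r$ values. With high probability it is within $O(\sigma m^{-\theta})$ of the mean, and for $i^*$ it is at most the mean.

### 4.2 Pivot-Based Catch-Up Scheme

Let $r$ be the least odd integer that is at least $24\log T$. Put $\tau=T/(Kr)$ and $m_k=\lceil\tau^{1-\bar\theta^k}\rceil$. To *promote* an arm from level $k-1$ to level $k$, pull it $16rm_k$ times and recompute its index from these fresh samples.

> **Algorithm 1: `pivotLCB` with $L$ stages** (stopped when $T$ rounds are used)
>
> 1. Stage 1: promote all arms to level 1 in one batch.
> 2. Stage $p=2,\dots,L$:
>    - *Pivot batch.* Let $a_p$ have the smallest index at level $p-1$. Promote it, and call its new index $v_p$.
>    - *Catch-up batches.* While some arms have level below $p$ and index below $v_p$, promote all of them by one level in one batch.
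> 3. Let $a_{L+1}$ have the smallest index at level $L$. Play it in all remaining rounds.

In the **static version**, stage $p\ge2$ has exactly $p$ batches, each of length $16rKm_p$. Spare pulls go to $a_p$, and their outcomes are ignored.

The pivot replaces the missing upper confidence bound. It was chosen optimistically, so $v_p$ cannot be much above $\mu^*$, although the player cannot compute the error. Every arm with a smaller index is therefore safe to promote. Comparing values across levels, in place of using an unknown constant, is in the spirit of the optimization method of Munos (2011).

### 4.3 Lazy Log-Barrier Updates

Let $\Gamma=K\log T$ and $\psi(x)=-\sum_i\log x_i$.

> **Algorithm 2: `lazyINF`.** Set $S_1=1$. In batch $b=1,2,\dots$:
>
> 1. Let $x_b$ minimize $\sum_{c<b}\langle g_c,x\rangle+S_b\psi(x)$ over the simplex.
> 2. An arm $a$ with $x_{b,a}>1/2$ is the *leader*. If there is none, set $q_b=m_b=1$. Otherwise set $q_b=1-x_{b,a}$ and
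> $$m_b=\min\big\{\lfloor1/q_b\rfloor,\ \lceil(u_b/j_b)^{1/\bar\alpha}\rceil,\ \text{rounds left}\big\}.$$
> Here $u_b-1$ counts earlier rounds with leader $a$, and $j_b-1$ counts earlier overflows (step 5).
> 3. The batch has $m_b$ rounds. With probability $m_bq_b$, one uniformly chosen round goes to a non-leader, which is arm $i$ with probability $x_{b,i}/q_b$. All other rounds go to the leader.
> 4. Let $U_b$ be the loss of the non-leader $i$ that was pulled. Let $Y_b$ be the leader's total observed loss divided by $x_{b,a}$. Each is $0$ if absent. Set
> $$g_{b,i}=\frac{U_b}{x_{b,i}}\mathbf 1\{|U_b|\le S_b/4\},\qquad g_{b,a}=Y_b\mathbf 1\{q_bY_b\le S_b/4\},$$
> and set the other coordinates of $g_b$ to $0$.
> 5. Set $V_b=|U_b|+q_b|Y_b|$, $Q_b=\min\{V_b^2/S_b,V_b\}$ and $S_{b+1}=S_b+Q_b/\Gamma$. The batch is an *overflow* if $V_b>S_b/4$.

Each pull in batch $b$ has marginal law $x_b$. The leader's total is skipped only when it is large and positive, so we never need a sum of losses to be truncated non-negative.

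## 5 Main Results

**Theorem 1 (Main Guarantee).** *Fix $\alpha\in(1,2]$, and let $T\to\infty$ with $2\le K\le(\log T)^{O(1)}$. The number of batches that is necessary and sufficient for near-minimax regret is*

$$(1+o(1))\,\Phi_K(L_T)\ \text{ on an adaptive grid},\qquad \big(\tfrac12+o(1)\big)L_T^2\ \text{ on a static grid}.$$

*The upper bounds hold on every run. The lower bounds hold for $\mathbb EB$ on the worst environment. They remain true if the regret guarantee is required only for non-negative losses and $\sigma\in[1,T^\varepsilon]$, for any fixed $\varepsilon\in(0,1]$.*

Thus the adaptive answer is about $KL_T$ for $K=o(L_T)$ and about $L_T^2/2$ for $K\ge L_T$. If $\alpha$ is unknown too, the answers are those for $\alpha=2$, because the choice $\bar\alpha=2$ serves every $\alpha$.

The separation also appears with a fixed batch budget.

**Corollary 2 (Fixed Budget).** *Fix $B_0\ge3$ and put $D=\lceil\sqrt{2B_0}\rceil$. Fix $K\ge D$, or any $K\ge2$ if grids are static. Let $\eta^*$ be the infimum of those $\eta$ for which, for all large $T$, some algorithm with at most $B_0$ batches has $\mathcal R_T\le\sigma T^{1/\alpha+\eta}$ on $\mathcal S(\alpha,\sigma)$ for all $\sigma>0$. Then*

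$$\frac{\theta^D}{3D+3}\le\eta^*\le\theta^{D-1}.$$

With $\sigma$ known, the excess exponent is at most $\theta^{B_0}$ (Guo et al., 2025). So $B_0$ batches without $\sigma$ are worth about $\sqrt{2B_0}$ batches with it.

**Theorem 3 (BoBW Guarantee).**

*(i) Let $\alpha\le\bar\alpha$ and $\sigma\ge1$. On $\mathcal A(\alpha,\sigma)$, `lazyINF` has $\mathcal R_T=O\big(\sigma(K\log T)^\theta T^{1/\alpha}\log(\sigma T)\big)$. On $\mathcal S(\alpha,\sigma)$ with $\Delta_{\min}>0$, it has*

$$\mathcal R_T=O\left(K\Big(\frac{\sigma^\alpha}{\Delta_{\min}}\Big)^{\frac1{\alpha-1}}\log T\cdot\log\Big(2+\frac{\sigma^\alpha}{\Delta_{\min}}\Big)\right).$$

*On each fixed environment of the latter kind, $\mathbb EB=O(T^{\bar\theta}(\log T)^{1/\bar\alpha})$.*

*(ii) Suppose an algorithm has $\mathcal R_T\le A\sigma T^{1/\alpha}$ on $\mathcal A(\alpha,\sigma)$ for all $\sigma\in[1,T]$, where $A\ge1$. Then $\mathbb EB\ge T^\theta/(18A)$ on every environment in $\mathcal S(\alpha,T^{1/\alpha})$ with non-negative losses.*

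### 5.1 Analyzing `pivotLCB`

The next two results are proved in Appendix A.

**Lemma 4 (Index).** *Let $I$ be the index of $16rm$ i.i.d. samples with mean $\mu$ and $\alpha$-norm at most $\sigma$. With probability at least $1-e^{-r/8}$, we have $|I-\mu|\le856\,\sigma m^{-\theta}$, and also $I\le\mu$ if the law is truncated non-negative.*

**Theorem 5 (Upper Bound).** *For $1\le L\le T$, `pivotLCB` uses at most $\Phi_K(L)+1$ batches, and its static version at most $L(L+1)/2+1$. For all $\alpha\le\bar\alpha$ and $\sigma>0$, both versions satisfy, on $\mathcal S(\alpha,\sigma)$,*

$$\mathcal R_T=O\Big(\big(L^2+T^{\bar\theta^{L+1}}\big)\,\sigma(K\log T)^\theta T^{1/\alpha}\Big).$$

### 5.2 Analyzing Arbitrary Algorithms

The same function $\Phi_K$ appears in the lower bound.

**Theorem 6 (Lower Bound).** *Let $A\ge1$, $\Lambda\le T$ and an integer $D\ge1$ satisfy*

$$\theta^D\log\Lambda\ge3(D+1)\log G,\qquad G:=10AK^5(D+1)^8.\tag{2}$$

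*Suppose that, for every $\sigma\in[1,\Lambda]$, an algorithm has $\mathcal R_T\le A\sigma T^{1/\alpha}$ on all environments in $\mathcal S(\alpha,\sigma)$ with non-negative losses. Then on one of these environments*

$$\mathbb P\big(B\ge\Phi_K(D)\big)\ge1-\frac1{D+1}.$$

*If the grid is static, then $B\ge D(D+1)/2$.*

The proof rests on two constraints. First, an arm pulled $n$ times may hide a loss of probability well below $1/n$. One more batch can therefore raise its count only to about $T^{1-\theta}n^\theta$, which is one level. Second, an arm that looks bad relative to the scale seen so far cannot be pulled much.

The hard environment lets arm 1 climb while the other arms are held at level 1. It then reveals a rare loss on arm 1, just large enough to stop it, and arm 2 must climb from level 1. Next it reveals larger rare losses on arms 1 and 2. The larger scale lets the stopped arms advance by only one level, while arm 3 starts from level 1. The successive climbs add up to $\Phi_K(D)$.

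Appendix B gives the proof. Appendix C deduces Theorem 1 and Corollary 2.

### 5.3 Analyzing `lazyINF`

Both regret bounds follow from one inequality. Let $\bar N$ be the expected number of pulls of arms other than $i^*$.

**Lemma 7 (Threshold Bound).** *Let $\alpha\le\bar\alpha$ and $\sigma\ge1$. There is a constant $C=C(\alpha)$ such that, on $\mathcal A(\alpha,\sigma)$ and for every $M\ge16\sigma$, `lazyINF` satisfies*

$$\mathcal R_T\le C\,\mathcal E(M),\qquad \mathcal E(M):=M\Gamma\log M+\sigma^\alpha M^{1-\alpha}\bar N.$$

*Moreover, the number $J$ of overflows satisfies $M\,\mathbb EJ\le C\,\mathcal E(M)$.*

Appendix D proves this lemma and Theorem 3. The cap $\lceil(u_b/j_b)^{1/\bar\alpha}\rceil$ is used in the regret proof only while $S_b<16\sigma$. A player who knew $\sigma$ could start from $S_1=16\sigma$ and drop the cap, and the same proof would give $\mathbb EB=O(\log T)$. The polynomial count is therefore caused by the unknown scale.

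## 6 Conclusion

Under truncated non-negativity, an unknown moment bound is almost free in regret. It nevertheless raises the batch complexity from $L_T$ to as much as $L_T^2/2$, and to a power of $T$ for BoBW algorithms.

Our regret bounds carry logarithmic factors that we have not optimized, and `lazyINF` inherits the dependence of `uniINF` on $\Delta_{\min}$. The batch complexity when $K$ is polynomial in $T$ remains open.

# Supplementary Materials

## A Upper Bound: Omitted Proofs in Section 5.1

If $X_1,\dots,X_m$ are independent with $\|X_s\|_\alpha\le\sigma$, then

$$\big\||X|_2\big\|_\alpha\le\sigma m^{1/\alpha},\qquad\Big\|\sum_s(X_s-\mathbb EX_s)\Big\|_\alpha\le2\sigma m^{1/\alpha}.\tag{3}$$

The first bound follows from $|X|_2^\alpha\le\sum_s|X_s|^\alpha$. For the second, symmetrization with random signs $\epsilon_s$ gives the bound $2\|\sum_s\epsilon_sX_s\|_\alpha$. By Jensen's inequality conditional on $X$, this is at most $2\||X|_2\|_\alpha$.

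### A.1 The Index: Proof of Lemma 4

Consider one group, and let $M$ be the maximum in (1). By (3), $\mathbb E|Z-\mu|\le(2+7\cdot15)\sigma m^{-\theta}$. Hence $|Z-\mu|>856\,\sigma m^{-\theta}$ with probability at most $1/8$.

Now suppose the law is truncated non-negative, so that in particular $\mu\ge0$. By exchangeability, $\mathbb P(|X^{(0)}|_2>M)\le1/16$. Condition on $M$ and consider the event

$$E=\{|X^{(0)}|_2\le M,\ Z>\mu\}.$$

It is empty if $M=0$. If $M>0$, put

$$y_s=\frac{X_s^{(0)}}{2M}\mathbf 1\{|X_s^{(0)}|\le M\}\in[-\tfrac12,\tfrac12].$$

Truncated non-negativity gives $\mathbb Ey_s\le\mu/(2M)$, so $\mathbb E\prod_s(1+y_s)\le e^{m\mu/(2M)}$. On $E$, the inequality $\log(1+y)\ge y-y^2$ gives

$$\prod_s(1+y_s)\ge\exp\Big(\frac{m\mu}{2M}+\frac72-\frac14\Big).$$

By Markov's inequality, $\mathbb P(E)\le e^{-13/4}<1/16$.

Thus each $Z$ lies in the required interval with probability at least $3/4$. The median leaves the interval only if at least half of the $r$ values do. By Hoeffding's inequality, this has probability at most $e^{-r/8}$. ∎

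### A.2 Batches and Regret: Proof of Theorem 5

**Batches.** An arm that is not promoted keeps its level and index. So the sets promoted in successive catch-up batches of one stage are nested. If stage $p$ has catch-up batches, choose an arm $c_p$ that is promoted in all of them. Levels in stage $p$ lie in $\{1,\dots,p\}$, so there are at most $p-1$ catch-up batches. This shows that the static version is well defined and has the stated count.

For the adaptive count, charge each pivot batch to $a_p$ and each catch-up batch to $c_p$. Let $e_i$ be the last stage $p$ with $c_p=i$, or $1$ if there is none. Let $i_0$ minimize $e_i$.

Up to the end of stage $e_i$, arm $i$ is charged at most $e_i-1$ times, since each charge promotes it. Afterwards it is charged only for pivot batches. Over all arms, these later charges number at most $L-e_{i_0}$.

The values $e_i>1$ are distinct and at most $L$. So stages $2,\dots,L$ use at most

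$$L-1+\sum_{i\ne i_0}(e_i-1)\le L-1+\sum_{j=1}^{K-1}(L-j)_+=\Phi_K(L)-1$$

batches. Adding the first and last batch gives the claim.

**Regret.** If $\tau<1$, the bound $\mathcal R_T\le2\sigma T$ suffices, so let $\tau\ge1$. Draw the samples for every arm and level in advance. The conclusion of Lemma 4 holds for all of them except with probability $KL/T^3\le1/T$, and this exception costs at most $2\sigma$. We work on the good event and put $\varepsilon_k=856\,\sigma m_k^{-\theta}$, which is non-increasing in $k$.

At the end of stage $p$, the smallest index among all arms is attained at level $p$. This is clear for $p=1$. For $p\ge2$, every arm at a lower level has index at least $v_p$, which is the index of an arm at level $p$.

The index of $i^*$ is always at most $\mu^*$, so $a_p$ has index at most $\mu^*$ when it is chosen. Hence

$$\Delta_{a_p}\le\varepsilon_{p-1}\quad(2\le p\le L+1),\qquad v_p\le\mu^*+2\varepsilon_{p-1}\quad(2\le p\le L).$$

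An arm promoted from level $k\le p-1$ in a catch-up batch therefore has gap at most $\varepsilon_k+2\varepsilon_{p-1}\le3\varepsilon_k$.

Since $\theta\le\bar\theta$,

$$m_1\le2\tau^{1-\theta},\qquad m_{k+1}m_k^{-\theta}\le2\tau^{1-\theta+\bar\theta^k(\theta-\bar\theta)}\le2\tau^{1-\theta}.$$

So each batch in stages $1,\dots,L$, including its spare pulls, costs $O(\sigma Kr\tau^{1-\theta})=O(\sigma(Kr)^\theta T^{1/\alpha})$. There are at most $L^2$ such batches. The last batch costs at most

$$T\varepsilon_L\le856\,\sigma(Kr)^\theta T^{1/\alpha}\,T^{\bar\theta^{L+1}}.$$

Summing these costs proves the bound. ∎

## B Lower Bound: Omitted Proofs in Section 5.2

Hiding mean in an unobserved rare event is a classical device (Bahadur and Savage, 1956), used for parameter-free HTMABs by Genalti et al. (2024). We nest many such events at different scales.

### B.1 The Hard Environments

Let $H=K^2(D+1)^4$, so that $G=10AKH^2$. Put

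$$d=\Lambda^{1/(D+1)},\qquad n_0=T/d,\qquad n_{k+1}=GT^{1-\theta}n_k^\theta.$$

By (2), $d^\theta\ge G^3\ge1000$. Since $\theta\le1/2$, we also have $\log(T/n_k)\ge\theta^D\log d-2\log G>0$ for $k\le D$. Hence

$$1\le n_0<n_1<\dots<n_D<T.$$

A *spike* $\xi_k$ equals $Hn_k$ with probability $1/(Hn_k)$, and equals $0$ otherwise. It has mean $1$ and $\alpha$-norm $s_k=(Hn_k)^\theta$. For $k\le D$ we have $s_0\le s_k\le d^\theta s_0$.

Fix $P\le K$ and consecutive integers $1\le k_1<\dots<k_P\le D$. Put $h_p=d^{\theta(p-1)}/s_0$. Then $h_{P+1}\le1$, because $d^{P+1}\le T$. For $p\le P$, let $\nu^{(p)}$ be the stochastic environment in which arm $i$ has loss

$$h_{\min\{i,P+1\}}+\sum_{j=i}^{p-1}2h_{j+1}\,\xi_{k_j}.$$

The spikes are independent, and the sum is empty for $i\ge p$. Since $h_{p+1}\ge1000h_p$, the following hold in $\nu^{(p)}$.

- Arm $p$ is optimal, with mean $h_p$.
- Arms $i<p$ have gap at least $h_p$, and arms $i>p$ have gap at least $h_{p+1}/2$.
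- Arms 1 and 2 have mean at most $h_{p+1}$.
- Every arm has $\alpha$-norm at most $1+4h_ps_{k_p-1}$, and hence at most

$$\sigma_p:=5h_ps_{k_p-1}\le5h_{p+1}s_0.\tag{4}$$

The norm bounds used below are $\sigma_p$ and $10h_{p+1}s_k$ with $k\le D$. They lie in $[1,10d^{\theta(D+1)}]\subseteq[1,10\sqrt\Lambda]\subseteq[1,\Lambda]$, so the assumed regret guarantee applies to them.

### B.2 One Level per Batch

Let $N_i(b)$ count the pulls of arm $i$ in the first $b$ batches. It stays at its final value $N_i$ once the game is over.

A *state* is a pair $(p,k)$ with $1\le p\le P$ and $1\le k\le k_p$. We order states lexicographically. State $(p,k)$ assigns the levels

$$\kappa_i=k_p\ \ (i<p),\qquad\kappa_p=k,\qquad\kappa_i=1\ \ (i>p).$$

It *holds* at $b$ if $N_i(b)\le n_{\kappa_i}$ for all $i$. It *holds strongly* if $N_i(b)\le n_{\kappa_i}/K$ for all $i$.

**Lemma 8.** *Run the algorithm in $\nu^{(P)}$. Fix $b\ge0$ and a state other than the last. The probability that this state holds at $b$, while its successor fails to hold strongly at $b+1$, is at most $(D+1)^{-3}$.*

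*Proof.* Let the state be $(p,k)$, with levels $\kappa$, and let $\kappa'$ be the levels of its successor. Fix an arm $i$. We first choose an environment $\nu'$, with norm bound $\sigma'$, in which arm $i$ has gap

$$\Delta'\ge\frac{\sigma'}{10\,s_{\kappa_i'-1}}.\tag{5}$$

The following three cases are exhaustive.

1. *$i<p$ and $\kappa'_i=\kappa_i=k_p$.* Take $\nu'=\nu^{(p)}$ and $\sigma'=\sigma_p$. The gap is at least $h_p=\sigma_p/(5s_{k_p-1})$.
2. *$i>p$, so that $\kappa'_i=\kappa_i=1$.* Take the same $\nu'$ and $\sigma'$. By (4), the gap is at least $h_{p+1}/2\ge\sigma_p/(10s_0)$.
3. *$i\le p$ and $\kappa'_i=\kappa_i+1$.* Obtain $\nu'$ from $\nu^{(p)}$ by adding an independent term $5h_{p+1}\xi_{\kappa_i}$ to arm $i$. By (4), we may take $\sigma'=10h_{p+1}s_{\kappa_i}$. One of arms 1 and 2 is unchanged, so the gap is at least $4h_{p+1}$.

The regret guarantee gives $\Delta'\,\mathbb E_{\nu'}N_i\le A\sigma'T^{1-\theta}$. By Markov's inequality, (5), and the recursion for $n_k$,

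$$\mathbb P_{\nu'}\big(N_i>n_{\kappa'_i}/K\big)\le\frac{10AK\,s_{\kappa'_i-1}T^{1-\theta}}{n_{\kappa'_i}}=\frac{10AKH^\theta}{G}\le\frac1H.\tag{6}$$

Now couple the runs in $\nu^{(P)}$ and $\nu'$. Use the same seed, draw a list of losses for each arm in advance, and share all common spikes. The lists differ only through two kinds of spikes:

- at most $D-1$ spikes per loss that belong to $\nu^{(P)}$ but not to $\nu^{(p)}$, each non-zero with probability at most $1/(Hn_{k_p})$;
- the extra spike on arm $i$ in case 3, which is non-zero with probability $1/(Hn_{\kappa_i})$.

Every $\kappa_j$ is at most $k_p$. So the first $\lfloor n_{\kappa_j}\rfloor$ entries agree for every arm $j$, except with probability $(K(D-1)+1)/H$.

Suppose they agree and the state holds at $b$ in $\nu^{(P)}$. Then the two runs make the same observations in their first $b$ batches, so they announce the same next batch. In particular, $N_i(b+1)$ is the same in both runs.

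By (6), the probability that the state holds at $b$ and $N_i(b+1)>n_{\kappa'_i}/K$ is at most $(K(D-1)+2)/H\le KD/H$. Summing over $i$ gives $K^2D/H\le(D+1)^{-3}$. ∎

### B.3 Counting States: Proof of Theorem 6

**Adaptive grids.** Take $P=\min\{K,D\}$ and $k_P=D$. There are $F=\sum_pk_p=\Phi_K(D)\le(D+1)^2$ states, and the first holds strongly at $b=0$.

By Lemma 8 and a union bound, the last state holds strongly at $b=F-1$ with probability at least $1-1/(D+1)$. On this event at most $n_D<T$ rounds have been played, so $B\ge F$.

**Static grids.** Suppose for contradiction that $B<D(D+1)/2$. Let $b_k$ be the number of batches that end by round $n_k$. We claim that

$$b_{k+1}\ge b_k+k+1\qquad(1\le k<D).\tag{7}$$

Take $P=2$, $k_1=k$ and $k_2=k+1$. State $(1,k)$ holds at $0$, and its successor is $(2,1)$. If $(2,1)$ holds at some $b\le b_k$, then $(1,k)$ holds there too, because at most $n_k$ rounds have been played.

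We may therefore apply Lemma 8 to the state $(1,k)$ at $b=0,\dots,b_k$, and then to $(2,1),\dots,(2,k)$ in turn. These are $b_k+k+1<(D+1)^3$ applications. So with positive probability $(2,k+1)$ holds strongly at $b_k+k+1$.

On this event at most $n_{k+1}<T$ rounds have been played. The batch lengths are deterministic, so (7) follows.

Summing (7) gives $B\ge b_D+1\ge D(D+1)/2$, a contradiction. ∎

## C Main Theorem: Proofs of Theorem 1 and Corollary 2

**Theorem 1.** For the upper bounds, use Theorem 5 with $\bar\alpha=\alpha$ and $L=L_T$. Then $T^{\theta^{L+1}}\le e$, so the algorithm is near-minimax.

For the lower bounds, use Theorem 6 with $A=K^\theta(\log T)^c$ and $\Lambda=T^\varepsilon$. For $D\le L_T$, the right side of (2) is $O(L_T^2)$. So (2) holds for some $D=L_T-O(\log L_T)$. This gives the static bound, and gives $\mathbb EB\ge(1-o(1))\Phi_K(D)$ on adaptive grids. Finally,

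$$\Phi_K(L_T)-\Phi_K(D)\le\min\{K,L_T\}(L_T-D),\qquad\Phi_K(L_T)\ge\tfrac12\min\{K,L_T\}L_T.$$

Hence $\Phi_K(D)/\Phi_K(L_T)\to1$. ∎

**Corollary 2.** Theorem 5 with $\bar\alpha=\alpha$ and $L=D-2$ uses at most $(D-2)(D-1)/2+1\le B_0$ batches. This gives $\eta^*\le\theta^{D-1}$.

If $0\le\eta<\theta^D/(3D+3)$, then (2) holds for large $T$ with $A=T^\eta$ and $\Lambda=T$. Theorem 6 then forces at least $D(D+1)/2>B_0$ batches with positive probability. ∎

## D Best of Both Worlds: Omitted Proofs in Section 5.3

### D.1 The Threshold Bound: Proof of Lemma 7

The proof uses only that $1\le S_1\le16\sigma$. Write $\mathbb E_b$ for expectation given the history before batch $b$. Call a leader other than $i^*$ *wrong*.

**Step 1: regret against the estimates.** Fix a batch and drop its subscript. Let $c=g_a$ if there is a leader $a$, and $c=0$ otherwise. Put $w_i=x_i(g_i-c)/S$. The skipping rules give $w_i\ge-1/2$ and $\sum_i|w_i|\le V/S$.

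Let $f(s)=\min\{s^2,s\}$, which is increasing and superadditive on $[0,\infty)$. Let $D_\psi$ be the Bregman divergence of $\psi$. For $z$ in the interior of the simplex and $\rho_i=z_i/x_i$,

$$\begin{aligned}\langle x-z,g\rangle-SD_\psi(z,x)&=S\sum_i\big[(1-\rho_i)(1+w_i)+\log\rho_i\big]\\&\le S\sum_i\big[w_i-\log(1+w_i)\big]\le S\sum_if(|w_i|)\le Q.\end{aligned}$$

Let $F_b$ be the objective minimized by $x_b$. Its minimizer is interior, so $F_b(z)=F_b(x_b)+S_bD_\psi(z,x_b)$ on the simplex. Since $\psi\ge0$ and $S_{b+1}\ge S_b$, it follows that

$$F_{b+1}(x_{b+1})\ge F_b(x_b)+\langle x_b,g_b\rangle-Q_b.$$

Let $e^*$ be the unit vector at $i^*$ and $y=(1-K/T)e^*+\mathbf 1/T$, so that $\psi(y)\le\Gamma$. Sum over $b$, and use $F_1(x_1)\ge0$ and $F_{B+1}(x_{B+1})\le F_{B+1}(y)$. This gives

$$\sum_b\langle x_b-y,g_b\rangle\le\Gamma S_{B+1}+\sum_bQ_b=\Gamma S_1+2\sum_bQ_b.$$

Since $|\mathbb E_bg_{b,i}|\le m_b\sigma$, replacing $y$ by $e^*$ costs at most $2K\sigma$ in expectation.

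**Step 2: skipping bias.** Let $\beta_{b,i}=\sum_{t\in\text{batch }b}\mu_{t,i}-\mathbb E_bg_{b,i}$. Then

$$\mathcal R_T=\mathbb E\sum_b\langle x_b-e^*,g_b+\beta_b\rangle.$$

We have $\beta_{b,i^*}\ge0$. If $i^*$ leads, this holds because only positive totals are skipped, and otherwise it follows from Assumption 1. So $\langle x_b-e^*,\beta_b\rangle\le\sum_{i\ne i^*}x_{b,i}\beta_{b,i}$.

In this sum, the non-leaders contribute at most $\mathbb E_b[|U_b|\mathbf 1\{|U_b|>S_b/4\}]\le4\mathbb E_bQ_b$. The leader contributes at most $\mathbb E_bO_b$, where

$$O_b=Y_b\mathbf 1\{q_bY_b>S_b/4,\ \text{the leader is wrong}\}.$$

Together with Step 1, this yields

$$\mathcal R_T\le\Gamma S_1+2K\sigma+6\,\mathbb E\sum_bQ_b+\mathbb E\sum_bO_b.\tag{8}$$

**Step 3: the terms $Q_b$ and the overflows.** Given the history, $\|U_b\|_\alpha\le(m_bq_b)^{1/\alpha}\sigma$ and $\|q_bY_b\|_\alpha\le2m_bq_b\sigma$. Also $m_bq_b\le1$ and $q_b\le2(1-x_{b,i^*})$. Hence

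$$\mathbb E\sum_bm_bq_b\le2\bar N,\qquad\mathbb E\sum_bV_b^\alpha\le18\sigma^\alpha\bar N.\tag{9}$$

If $S_b\ge M$ or $V_b\ge M$, then $Q_b\le V_b^\alpha M^{1-\alpha}$. If there are batches where neither holds, let $b'$ be the last one. Then $\sum_{b\le b'}Q_b\le\Gamma S_{b'}+Q_{b'}\le(\Gamma+1)M$. By (9), $\mathbb E\sum_bQ_b=O(\mathcal E(M))$.

An overflow has $Q_b\ge S_b/16$, so it multiplies $S_b$ by at least $1+1/(16\Gamma)$. Therefore at most

$$J_M:=1+32\Gamma\log M$$

overflows have $S_b<M$. Every other overflow has $V_b>M/4$. So $J\le J_M+16M^{-\alpha}\sum_bV_b^\alpha$, and (9) gives $M\,\mathbb EJ=O(\mathcal E(M))$.

**Step 4: wrong leaders.** Let $W$ be the number of rounds with a wrong leader, so that $\mathbb EW\le2\bar N$. For a batch with wrong leader $a$, put

$$Z_b=\sum_{t\in\text{batch }b}\big(|\ell_{t,a}|-\mathbb E_b|\ell_{t,a}|\big).$$

Then $Y_b\le2m_b\sigma+2|Z_b|\le4\max\{m_b\sigma,|Z_b|\}$. If $Y_b\le4m_b\sigma$ and $q_bY_b>S_b/4$, then $S_b<16\sigma$. Hence

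$$O_b\le4\cdot\mathbf 1\{\text{overflow, wrong leader}\}\big(|Z_b|+\sigma m_b\mathbf 1\{S_b<16\sigma\}\big).$$

For the first term, use $|Z_b|\le M+M^{1-\alpha}|Z_b|^\alpha$ and (3). Its expected sum is at most $4(M\,\mathbb EJ+4\sigma^\alpha M^{1-\alpha}\mathbb EW)=O(\mathcal E(M))$.

The batches that contribute to the second term have distinct values $j_b\le J_M$, and they have $u_b\le W$. Since $\alpha\le\bar\alpha$, the cap gives $m_b\le1+(W/j_b)^{1/\alpha}$. So the sum of $\sigma m_b$ over these batches is at most $\sigma J_M+\sigma W^{1/\alpha}J_M^\theta/\theta$. Moreover,

$$\sigma W^{1/\alpha}J_M^\theta=(\sigma^\alpha M^{1-\alpha}W)^{1/\alpha}(MJ_M)^\theta\le\sigma^\alpha M^{1-\alpha}W+MJ_M.$$

Thus every term in (8) is $O(\mathcal E(M))$. ∎

### D.2 Regret and Batches: Proof of Theorem 3(i)

**Adversarial Cases.** If $T\le\Gamma$, use $\mathcal R_T\le2\sigma T$. Otherwise apply Lemma 7 with $M=16\sigma(T/\Gamma)^{1/\alpha}$ and $\bar N\le T$.

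**Stochastic Cases.** Here $\bar N\le\mathcal R_T/\Delta_{\min}$. Take

$$M=\max\Big\{16\sigma,\ \big(2C\sigma^\alpha/\Delta_{\min}\big)^{1/(\alpha-1)}\Big\}.$$

Lemma 7 gives $\mathcal R_T\le CM\Gamma\log M+\mathcal R_T/2$. Since $\Delta_{\min}\le2\sigma$, we have $M=O((\sigma^\alpha/\Delta_{\min})^{1/(\alpha-1)})$, and the stated bound follows.

**Batches.** On a fixed stochastic environment, the above shows that $\bar N$, $\mathbb EW$ and $\mathbb EJ$ are $O(\log T)$. Every batch except the last is of one of three kinds.

1. It has $m_b=\lfloor1/q_b\rfloor$, which includes the batches without a leader. Then $m_bq_b\ge1/2$, so by (9) there are at most $4\bar N$ such batches in expectation.
2. It has a wrong leader. There are at most $W$ such batches.
3. It has leader $i^*$ and $m_b=\lceil(u_b/j_b)^{1/\bar\alpha}\rceil\le u_b$. Then
$$(u_b+m_b)^{\bar\theta}-u_b^{\bar\theta}\ge\bar\theta\,m_b(2u_b)^{-1/\bar\alpha}\ge\tfrac{\bar\theta}2(J+1)^{-1/\bar\alpha}.$$
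These increments sum to at most $T^{\bar\theta}$, so there are at most $(2/\bar\theta)T^{\bar\theta}(J+1)^{1/\bar\alpha}$ such batches.

Jensen's inequality now gives $\mathbb EB=O(T^{\bar\theta}(\log T)^{1/\bar\alpha})$. ∎

### D.3 Long Batches Are Unsafe: Proof of Theorem 3(ii)

Let $\nu$ be the given stochastic environment, and fix $0\le t<T$. Let $F_t$ be the number of rounds after $t$ in the batch that contains round $t+1$.

For $j\in\{1,2\}$, consider the environment that follows $\nu$ through round $t$. Afterwards it gives loss $0$ to arm $j$ and loss $T$ to every other arm. All its losses are non-negative, so it lies in $\mathcal A(\alpha,T)$.

The batch containing round $t+1$ is announced before any changed loss is seen, so it has the same law as under $\nu$. Against arm $j$, the first $t$ rounds contribute at least $-T^{1+1/\alpha}$ to the regret. Each later pull of another arm contributes $T$. Since the regret is at most $AT^{1+1/\alpha}$, the expected number of those $F_t$ pulls that avoid $j$ is at most $(A+1)T^{1/\alpha}$.

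Every pull avoids arm 1 or arm 2, so $\mathbb E_\nu F_t\le4AT^{1/\alpha}$.

Let $w=\lceil8AT^{1/\alpha}\rceil\le9AT^{1/\alpha}$. By Markov's inequality, a batch ends in $(t,t+w]$ with probability at least $1/2$. Summing over $t=0,w,2w,\ldots<T$ gives

$$\mathbb E_\nu B\ge\frac{T}{2w}\ge\frac{T^\theta}{18A}.\qquad∎$$
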